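# Universality of the Value Function for Differential Games with Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tanikawa, Mukai and Xu proved local quadratic convergence of the Sequential Quadratic-Quadratic Method (SQQM) to a local Nash solution of a zero-sum differential game. We show that in general no method of comparable speed exists for the value of the game, taken over nonanticipating strategies. We consider games in which the dynamics and the running payoff are polynomials in the controls alone, and the terminal payoff is a bounded rational function with bounded gradient. All coefficients are rational, and the separation and strict Legendre–Clebsch assumptions of the SQQM hold. With one player, the value function is semialgebraic. With two players, we prove that every Lipschitz function on a cube that is computable to $N$ binary digits in time $O(2^{N/50})$ is *exactly* the restriction of such a value function to a cube in a coordinate subspace. The state dimension is large and depends on the function. Conversely, every such restriction is Lipschitz and computable in time $2^{O(N)}$. It follows that there is a single game whose value at the origin cannot be computed to accuracy $\varepsilon$ in time $O(\varepsilon^{-1/500})$. It also follows that the sections of the winning sets by these cubes are precisely the effectively closed sets.

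**Keywords:** differential games, viscosity solutions, rate of convergence, computable analysis.

## 1 Introduction

The SQQM of Mukai et al. [15] seeks a local Nash solution of a nonlinear zero-sum differential game by solving a sequence of linear-quadratic games. Tanikawa, Mukai and Xu [17] identified it, up to second-order errors, with Newton's method for the necessary conditions, and deduced local quadratic convergence. A local Nash solution, however, gives no protection against a large deviation by the opponent. What a player can guarantee is the value of the game, which is the viscosity solution of the Isaacs equation [10]. Grid methods compute it to accuracy $\varepsilon$ at a cost that is a power of $1/\varepsilon$ [7]. One may hope that, for analytic data, the value is also described by finitely many smooth equations to which Newton's method applies.

There is some support for this hope. Isaacs [11] solved many games by joining finitely many families of extremals along singular surfaces. For analytic problems with one player, Trélat [18] proved subanalyticity of the value function in the absence of singular minimizers. Convexity of the Hamiltonian or of the terminal payoff gives the finite-dimensional formulas of Hopf and Lax [2], and extensions of these formulas underlie the algorithms in [5]. Local smoothness of the value of games is studied in [14]. On the other hand, the value of a game need not be carried by the extremals [16], and envelope constructions can be necessary [9]. These results leave open how complicated the value of an analytic game can be.

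We show that it can be almost arbitrary. Theorem 4.2 realizes every Lipschitz function on $[0,1]^d$ that is computable in time $O(2^{N/50})$ as a section of the solution of
$$w_t=H(\nabla w),\qquad w(0,\cdot)=g_f,$$
at time one. Here $H$ is a polynomial and $g_f$ is a bounded rational function, both with rational coefficients. All extremals of the corresponding game are straight lines. Theorem 4.3 deduces an unconditional lower bound for the cost of computing one value, and Theorem 4.4 characterizes the sections of the winning sets. The examples have large dimension, and we make no claim about generic games.

Continuous systems are known to simulate machines when the data are discontinuous [1] or the trajectories may be arbitrarily long [3]. Neither is available here, and we also need exact real outputs rather than yes-or-no answers. The proof has three main steps.

1. A collision of two shocks changes the Hamiltonian abruptly, although all data are analytic.
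2. A shock that emits characteristics tangentially evaluates an integral exactly.
3. A polynomial Hamiltonian carries an arbitrarily weak signal through $L$ steps of a computation, in time polynomial in $L$.

The first step uses Oleinik's chord condition, and the second uses the classical geometry of equivocal surfaces [9, 11]. We also borrow the tableau game for alternating machines [4] and the idea of Whitney [19] and Kaufman [13] of mapping a Cantor set smoothly onto a large set.

Section 2 defines the games. Section 3 carries out the three steps, and Section 4 proves the main results.

## 2 Problem formulation and the value of the game

Let $\mathcal R$ be the class of rational functions with rational coefficients, in any number of variables, that have no real poles and are bounded together with their gradients. Consider
$$\frac{d}{dt}x=f(u),\quad x(0)=x_0\in\mathbf R^n,\qquad J(u)=\int_0^1 g(u)\,dt+g_f(x(1)). \tag{1}$$
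Here $u=(u^B,u^R)\in\mathbf R^n\times\mathbf R^n$. Blue minimizes $J$ and Red maximizes it.

We call (1) a *rational game* if $g_f\in\mathcal R$ and
$$
\begin{aligned}
f(u)&=\nabla H^R(u^R)-\nabla H^B(u^B),\\
g(u)&=\big[H^R(u^R)-u^R\cdot\nabla H^R(u^R)\big]-\big[H^B(u^B)-u^B\cdot\nabla H^B(u^B)\big],
\end{aligned}\tag{2}
$$
where $H^B,H^R\in\mathbf Q[p]$ have everywhere positive definite Hessians. We put $H=H^R-H^B$.

The controls enter (2) separately, which is Assumption 1 of [17]. The function $\mathcal H(u,\lambda)=g(u)+\lambda\cdot f(u)$ satisfies
$$\mathcal H_{u^R}=\nabla^2H^R(u^R)(\lambda-u^R),\qquad \mathcal H_{u^B}=-\nabla^2H^B(u^B)(\lambda-u^B).$$
Its only stationary point in $u$ is $(\lambda,\lambda)$. This is a global saddle point with value $H(\lambda)$, and $\mathcal H_{u^Bu^B}>0>\mathcal H_{u^Ru^R}$ there. Thus Assumption 2 of [17] holds along every extremal, that is, along every solution of the necessary conditions.

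We let the controls be measurable functions with values in a closed ball about the origin of radius greater than $\sup|\nabla g_f|$. We denote by $V(x_0)$ the value over nonanticipating strategies [10]. It will not depend on the radius.

For a polynomial $H$ and a Lipschitz function $\varphi$, let $S_t^H\varphi$ be the Lipschitz viscosity solution of $w_t=H(\nabla w)$ with $w(0)=\varphi$. Subsolutions satisfy $w_t\le H(\nabla w)$. We use the following standard facts [2, 6, 7, 12].

**(P1)** $S_t^H$ is an order-preserving semigroup that commutes with translations and with the addition of constants. If $\nabla\varphi$ lies a.e. in a box $P$, then so does $\nabla S_t^H\varphi$, and $S_t^H\varphi\le S_t^{H'}\varphi$ whenever $H\le H'$ on $P$.

**(P2)** Two data with gradients in $P$ give the same value at $(t,x)$ if they agree on the ball of radius $t\max_P|\nabla H|$ about $x$.

**(P3)** The Hamiltonian $H(p)+F(q)$ and the datum $\varphi(x)+U(y)$ give the solution $S_t^H\varphi(x)+S_t^FU(y)$. A variable whose conjugate does not occur in the Hamiltonian is merely a parameter.

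**(P4)** On $(0,T)\times\Omega$, with $\Omega$ open, a Lipschitz subsolution stays below a Lipschitz supersolution if it does so initially and on $\partial\Omega$. The maximum of two subsolutions is a subsolution.

**(P5)** If $H$ is convex, then $S_1^H\varphi(x)=\sup_\xi[\varphi(\xi)-H^*(\xi-x)]$. The symmetric formula holds for concave $H$.

A function $v$ on $[0,1]^d$ is *computable in time $T(N)$* if a deterministic multitape Turing machine, given $N$ and $x\in[0,1]^d\cap2^{-N}\mathbf Z^d$, returns $v(x)$ with error at most $2^{-N}$ within $T(N)$ steps. Real numbers are treated as constant functions.

**Proposition 2.1** *The value of a rational game is $V=S_1^Hg_f$. Every $H\in\mathbf Q[p]$ arises from a rational game.*

**Proof:** By [10], the upper and lower values coincide and solve the Isaacs equation. Since $f$ and $g$ do not depend on $x$, the Lipschitz constant in $x$ is at most $\sup|\nabla g_f|$. For gradients of this size the Isaacs Hamiltonian equals $H$, which proves the first assertion. For the second, take $H^B=C(1+|p|^2)^k$ and $H^R=H+H^B$, with $2k\ge\max\{2,\deg H\}$ and $C$ a large integer. ∎

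**Proposition 2.2** *The following hold for every rational game.*

(a) *$V$ is Lipschitz, and it is computable on $[0,1]^n$ in time $2^{O(N)}$.*

(b) *If $H$ is convex or concave, as it is when one player is absent, then $V$ is semialgebraic.*

(c) *If $x_0$ is rational, then the payoff of every extremal is an algebraic number.*

**Proof:** The Lax–Friedrichs scheme with mesh $\Delta$ has error $O(\sqrt\Delta)$ [7], and by monotonicity it does not amplify rounding errors. This gives (a). Part (b) follows from (P5) and the Tarski–Seidenberg theorem. The payoffs in (c) are the critical values of
$$(\lambda,\xi)\mapsto H(\lambda)+g_f(\xi)-\lambda\cdot(\xi-x_0).$$
They form a semialgebraic set defined over $\mathbf Q$, which is finite by Sard's theorem. ∎

## 3 Preliminaries for the universality result

Let $\mathcal V$ be the class of functions $x\mapsto S_T^H\varphi(x,0)$, where $T>0$ is rational, $H\in\mathbf Q[p]$ and $\varphi\in\mathcal R$. The variables set to zero are called *internal*. Members of $\mathcal V$ are bounded and Lipschitz. Since $S_T^H=S_1^{TH}$, each of them is a section of the value function of a rational game.

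We first show that two successive evolutions can be replaced by one.

**Lemma 3.1 (Change of Hamiltonian)** *Let $H_0,H_1\in\mathbf Q[p]$ and $\varphi\in\mathcal R$. There exist $H\in\mathbf Q[p,q]$ and a function $U_0\in\mathcal R$ of one variable $y$ such that*
$$S_2^H(\varphi+U_0)(x,0)=S_1^{H_1}S_1^{H_0}\varphi(x)\quad\text{for all }x.$$
*In particular, $S_1^{H_1}$ maps $\mathcal V$ into $\mathcal V$.*

**Proof:** Put $q_1=-1$, $q_2=27$, $q_3=18$ and
$$F(q)=-q^2\big((q-26)^2-62\big),\qquad b(q)=\prod_{i=1}^3\big(1-q^2/q_i^2\big)^2 .$$
With $z=q-13$, the second divided differences of $F$ satisfy
$$
\begin{aligned}
F[q_1,q,q_2]&=204-z^2\ge8&&(q_1\le q\le q_2),\\
F[q_3,q,q_2]&=109-19z-z^2\le-11&&(q_3\le q\le q_2).
\end{aligned}
$$
Moreover, $F(q)\le-0.4q^2$ on $[-1.1,18.1]$.

Let $P$ be a compact box containing the range of $\nabla\varphi$, and let $\kappa=\max_P|H_1-H_0|$. Define
$$H(p,q)=H_0(p)+b(q)\big(H_1(p)-H_0(p)\big)+MF(q),\qquad F^\pm=MF\pm\kappa b .$$
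Then $H_0+F^-\le H\le H_0+F^+$ for $p\in P$, and $H(p,0)=H_1(p)$. Since $b(q)-1=O(q^2)$, we can fix an integer $M$ so large that
$$H(p,q)\le H_1(p)\quad\text{on }P\times[-1.1,18.1], \tag{3}$$
and, on the respective intervals,
$$F^+[q_1,q,q_2]>0,\qquad F^-[q_3,q,q_2]<0. \tag{4}$$

*Step 1: barriers.* Choose $\Lambda$ with $|(F^\pm)''|\le2\Lambda$ on $[-28,28]$. For $s\le0$ and $0<\gamma\le0.1$, put
$$\omega(s,r)=\max_{|\sigma|\le\gamma}(\sigma r+\Lambda s\sigma^2).$$
For $s<0$ this function is $C^1$, with $|\omega_r|\le\gamma$ and $\omega_s=\Lambda\omega_r^2$. Define
$$a_i^\pm(s,y)=q_iy+sMF(q_i)\pm\omega\big(s,y+sMF'(q_i)\big),$$
$$U^\pm=\max\{a_1^\pm,\min\{a_2^\pm,a_3^\pm\}\}.$$
We write $a_i$ and $U$ for the same functions with $\omega$ omitted.

Because $b$ has a double zero at $q_i$, Taylor's formula shows that $a_i^+$ is a supersolution for $F^+$ and $a_i^-$ is a subsolution for $F^-$. For small $\gamma$, the inequalities (4) persist when the end nodes move by at most $\gamma$. At a corner, the generalized gradients are convex combinations of the two adjacent gradients. Hence (4) shows that $\max\{a_1^+,a_2^+\}$ is a supersolution and $\min\{a_2^-,a_3^-\}$ is a subsolution. By (P4), $U^-$ is a subsolution.

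The equality $a_1=a_3$ holds only on $y=-sM$, where $a_2-a_1=45108\,sM<0$ for $s<0$. All these functions are homogeneous of degree one in $(s,y)$. By compactness, for small $\gamma$ there is no point with $s<0$ and $a_1^+=a_3^+\le a_2^+$.

Now $U^+\le\max\{a_1^+,a_2^+\}$. Where equality holds, a test function touching $U^+$ from below also touches this supersolution. Elsewhere $a_2^+$ exceeds both other branches, so $a_1^+\ne a_3^+$ and $U^+$ is locally one smooth branch. Thus $U^+$ is a supersolution. At $s=0$ we have
$$U^\pm(0,y)=\max\{-y,18y\}\pm\gamma|y|. \tag{5}$$

*Step 2: a rational datum between the barriers.* The points $y_i=MF'(q_i)$ are $1388M$, $1836M$ and $5112M$. They differ from the two corners $1612M$ and $5013M$ of $U(-1,\cdot)$. Put $\mu(y)=\min_i\omega(-1,y-y_i)$. At $s=-1$ we have
$$U^-\le U-\mu\le U+\mu\le U^+ .$$
On bounded sets, $\mu$ is at least a positive multiple of $\min_i|y-y_i|^2$.

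Fix $R>2\max_{P\times[-28,28]}|\nabla H|$, with all $y_i$ in $(-R,R)$. Rounding the corners gives $\tilde U\in C_c^\infty(\mathbf R)$ with $|\tilde U'|\le27$, which equals $U(-1,\cdot)$ near each $y_i$ and differs from it by at most $\mu/2$ on $[-R,R]$.

Trigonometric polynomials in $2\arctan y$ are bounded rational functions of $y$, and they approximate $\tilde U$ uniformly with two derivatives. A small correction matches the value and slope of $\tilde U$ at each $y_i$. These are rational linear conditions, so the coefficients can be taken rational. We obtain $U_0\in\mathcal R$ with $|U_0'|\le28$ and
$$U^-(-1,\cdot)\le U_0\le U^+(-1,\cdot)\quad\text{on }[-R,R].$$

*Step 3: comparison.* By (P2), we may truncate $U_0$ between the barriers on the whole line without changing the solution on $y=0$ for $t\le2$. Let $w$ be the resulting solution, and let $v=S_1^{H_0}\varphi$. By (P1), (P3), (P4) and (5),
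$$v(x)\le w(1,x,y)\le v(x)+U^+(0,y).$$
Apply $S_1^H$, using $H(p,0)=H_1(p)$ on the left and (3) on the right. This gives
$$S_1^{H_1}v(x)\le w(2,x,y)\le S_1^{H_1}v(x)+U^+(0,y).$$
Since $U^+(0,0)=0$, the formula follows. For the last assertion, regard the old internal variables as parameters for $H_1$. ∎

A function on $\mathbf R^d$ is *representable* if it agrees on each compact box with a member of $\mathcal V$. A function on a compact rational box is representable if it is the restriction of a member of $\mathcal V$.

**Lemma 3.2 (Closure properties)**

(a) *Polynomials with rational coefficients are representable. Representability is preserved by composition, by finite maxima and minima, and by maximizing or minimizing over a compact rational interval.*

(b) *If $v$ is representable and globally Lipschitz on $\mathbf R^d$, and $H\in\mathbf Q[p]$, then $S_1^Hv$ is representable.*

**Proof:** We first work in $\mathcal V$. By translating with new internal variables, we can write any $v\in\mathcal V$ as
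$$v(x)=S_1^H[\varphi(x,\cdot)](0),\qquad H(0)=0, \tag{6}$$
where $x$ is a parameter. We may therefore substitute rational affine functions or members of $\mathcal R$ for the coordinates of $x$. Sums belong to $\mathcal V$ by (P3), using disjoint internal variables. So do rational multiples, on replacing $(H,\varphi)$ by $(\lambda H(\cdot/\lambda),\lambda\varphi)$.

Let $\sigma(z)=2z/(1+z^2)$. Since
$$\frac{2\zeta^2}{1+\zeta^2}-\frac12-\frac{\zeta^2}2=-\frac{(1-\zeta^2)^2}{2(1+\zeta^2)},$$
we have
$$|\sigma(z)|=\sup_\zeta\Big[\sigma(z)\sigma(\zeta)+\frac{2\zeta^2}{1+\zeta^2}-\frac12-\frac{\zeta^2}2\Big].$$
Thus $|\sigma|\in\mathcal V$ by (P5). By Lemma 3.1, the function
$$Q(z)=\inf_\zeta\Big[|\sigma(\zeta)|+\frac{\zeta^2}{1+\zeta^2}+\frac{(z-\zeta)^2}2\Big]$$
also belongs to $\mathcal V$. The first two terms in the bracket vanish at zero, and their sum is at least $\min\{|\zeta|,1/2\}$. Hence $Q(z)\le z^2/2$, with equality for $|z|\le1$. For $v\in\mathcal V$ it follows that
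$$\max_{|z|\le1}v(x,z)=\sup_\zeta\big[v(x,\sigma(\zeta))+Q(\zeta)-\zeta^2/2\big]\in\mathcal V.$$

Next write $v_1,v_2\in\mathcal V$ in the form (6) with disjoint internal variables. The sum of their Hamiltonians and the datum
$$\tfrac12(1+\sigma(z))\varphi_1+\tfrac12(1-\sigma(z))\varphi_2$$
give $v\in\mathcal V$ with $v(x,1)=v_1(x)$ and $v(x,-1)=v_2(x)$. If the integer $\Lambda$ exceeds the Lipschitz constant of $v$, then
$$\max\{v_1,v_2\}=\max_{|z|\le1}\big[v(\cdot,z)+\Lambda(2Q(z)-1)\big]\in\mathcal V.$$
Minima follow by a change of sign.

The function $\iota(z)=2Q(\frac{z+1}2)-2Q(\frac{z-1}2)$ equals $z$ on $[-1,1]$. Rescaling $\iota$ and $Q$ shows that $z$ and $z^2$ are representable. For compositions we use
$$v(v_1(x),\dots,v_d(x))=\min_{z\in Z}\Big[v(z)+\Lambda\sum_i|z_i-v_i(x)|\Big], \tag{7}$$
where $Z$ is a compact rational box containing the relevant range and $\Lambda$ is large. Products follow by polarization. This proves (a).

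For (b), formula (7) shows that $v\big(R\iota(x_1/R),\dots,R\iota(x_d/R)\big)$ belongs to $\mathcal V$ for every positive integer $R$. It agrees with $v$ on $[-R,R]^d$, and its Lipschitz constant is bounded independently of $R$. Apply Lemma 3.1 and (P2) with $R$ large. ∎

The next operation leads beyond the semialgebraic functions.

**Lemma 3.3 (Integration)** *Let $E(x,\theta)$ be representable on $[0,1]\times[0,1]^k$. Suppose that $E_x$ exists and is Lipschitz in $x$ uniformly in $\theta$, and that $E=E_x=0$ at $x=0$ and $x=1$. Then $\int_0^1E(x,\theta)\,dx$ is representable.*

**Proof:** Extend $E$ by zero in $x$, and by projection onto the cube in $\theta$. Let $D_0(0)=0$ and $D_0'(x)=2-\min\{1,x_+\}$. Let $D$ be either of $D_0\pm\lambda E$, where $\lambda>0$ is rational and $\lambda|E_{xx}|\le1/2$. We suppress the parameter $\theta$.

The function $q=2/D'$ is Lipschitz. It increases strictly from $1$ to $2$ on $[0,1]$ and is constant on either side. Put
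$$Y(s)=-\int_s^1q^{-2},\qquad \ell_s(x,y)=D(s)+\frac{x-s}{q(s)}+q(s)\big(y-Y(s)\big).$$
We use the Hamiltonian $H(p_1,p_2)=p_2(p_1p_2-1)$ and the datum
$$\varphi=\max\{D(x),\ell_1(x,y)\},\qquad \ell_1=D_0(1)+\tfrac12(x-1)+2y .$$
This datum is globally Lipschitz and representable in $(x,y,\theta)$. We compare $S_t^H\varphi$ with
$$\bar w(x,y)=\max\Big\{D(x),\ \sup_{s\ge x}\ell_s(x,y)\Big\}.$$

Differentiation gives, for a.e. $s$,
$$\partial_s\ell_s=q'(s)B(s),\qquad B(s)=y-Y(s)+\frac{s-x}{q(s)^2},\qquad B'(s)=-\frac{2(s-x)q'(s)}{q(s)^3}.$$
Thus $B$ is nonincreasing for $s\ge x$, and $B(x)=y-Y(x)$. It follows that $\bar w=D(x)$ for $y\le Y(x)$.

In $\Omega=\{y>Y(x)\}$ we have $\bar w>D$, and the constraint $s\ge x$ is locally inactive. The maximizing $s$ is unique, apart from intervals on which $\ell_s$ is constant. Hence $\bar w$ is $C^1$ in $\Omega$, with gradient $(1/q(s),q(s))$. In particular, $\bar w$ is Lipschitz and $H(\nabla\bar w)=0$ off the curve $y=Y(x)$.

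On this curve, every subgradient has the form $(D',0)+\tau(-Y',1)$ with $\tau\ge0$. There
$$H=-\tau\big(1-\tau/q(x)\big)^2\le0 .$$
So $\bar w$ is a stationary supersolution. Also $D$ is a stationary solution, and $D\le\varphi\le\bar w$. Therefore $D\le S_t^H\varphi\le\bar w$.

We have $\varphi=\bar w$ for $x\ge1$. For large $\Lambda$, the function
$$\psi=\bar w-\Lambda(1-t-x)_+$$
therefore lies below $\varphi$ at $t=0$. It lies below $D$ on $\partial\Omega$. In $\Omega$ its supergradients in $(t,x,y)$ are $(\tau,\,1/q+\tau,\,q)$ with $0\le\tau\le\Lambda$ and $q\ge1$. Since $H=\tau q^2\ge\tau$ there, $\psi$ is a subsolution. By (P4), $S_1^H\varphi(0,y)=\bar w(0,y)$ for all $y$.

This function of $y$ is constant up to $Y(0)\in[-1,0]$ and has slope at least one afterwards. Hence
$$\min_{-1\le y\le0}\big[S_1^H\varphi(0,y)-y/2\big]=-\frac{Y(0)}2=\frac18\int_0^1(D')^2dx .$$
By Lemma 3.2 this is representable in $\theta$. The difference of its values for the two signs is
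$$\frac\lambda2\int_0^1(2-x)E_x\,dx=\frac\lambda2\int_0^1E\,dx .\qquad ∎$$

We now introduce discrete computation. A *counter game* has a finite set of states joined by directed edges. There are no loops, and at most one edge joins any two states. An edge $(j,l)$ carries an update $\beta_{jl}\in\mathbf Z^k$ and a guard $\Gamma_{jl}\subset\mathbf R^k$, which is a nonempty closed rational polyhedron. Each state $j$ has a nonempty family $\mathcal T_j$ of sets of successors of $j$, and the empty set may belong to this family.

For $\epsilon\ge0$, a round of the *$\epsilon$-game* from a position $(j,\bar c)$, $\bar c\in\mathbf R^k$, is played as follows. Red chooses $T\in\mathcal T_j$. Blue chooses $l\in T$ with $\operatorname{dist}(\bar c,\Gamma_{jl})\le\epsilon$, and the position becomes $(l,\bar c+\beta_{jl})$. Red wins if Blue has no legal choice. Counter vectors are measured in the maximum norm.

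**Proposition 3.4** *For every counter game and every state $j_0$, there exist a representable function $W$ on $\mathbf R\times\mathbf R^k$ and a constant $C$ such that the following hold for $h>0$.*

(a) *$W(h,h\bar c)\ge0$, with equality if Red cannot force a win from $(j_0,\bar c)$ in the $0$-game.*

(b) *$W(h,h\bar c)\ge h^2\epsilon$ if $0<\epsilon\le1$, Red can win the $\epsilon$-game from $(j_0,\bar c)$ within $L$ rounds, and $h\le(CL)^{-9}$.*

**Proof:** Add a state $i_0$ whose only choice is $\{j_0\}$. Give the edge $(i_0,j_0)$ zero update and guard $\mathbf R^k$. Put $\beta_{lj}=-\beta_{jl}$ for every edge $(j,l)$, and $\beta_{jl}=0$ for nonadjacent states. A *rule* is a triple $m=(i,j,T)$, where $(i,j)$ is an edge and $T\in\mathcal T_j$.

*Step 1: the datum and the Hamiltonian.* We use coordinates $x=(s,c,r)$, with one $s_j$ for each state, $c\in\mathbf R^k$, and one $r_m$ for each rule. Let $e_j$ and $e_m$ be the unit vectors for $s_j$ and $r_m$. Define
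$$\gamma_j(x)=c-\sum_{l\ne j}\beta_{jl}s_l,\qquad R(x)=\sum_m r_m .$$

Let $A_0$ be the union, over all edges $(j,l)$, of the sets
$$\{x:\ s\in[e_j,e_l],\ \gamma_j(x)\in\Gamma_{jl},\ r=0\}.$$
On such a set, $\gamma_l=\gamma_j+\beta_{jl}$. For each rule $m=(i,j,T)$, attach the ray in direction $e_m$ to every point of $A_0$ with $s_j=0$. The resulting set $A$ is a finite union of rational polyhedra. With one more variable $y$, put
$$G(x,y)=|y|+\operatorname{dist}_1(x,A),$$
where the distance is taken in the $\ell^1$ norm.

For a rule $m=(i,j,T)$, let $\mathcal D_m$ consist of $e_m$, the vectors $-e_{m'}$ with $m'\ne m$, and
$$d_l=\pm(e_l-e_j+\beta_{jl})\qquad(l\ne j).$$
The sign is $+$ for $l\in T$ and $-$ otherwise. Note that $i\notin T$, and that $\gamma_j$ is constant in all these directions.

With $p$ conjugate to $x$ and $a$ conjugate to $y$, define
$$E_m=a^4(p\cdot d_i)(1-p\cdot d_i)-\sum_{d\in\mathcal D_m\setminus\{d_i\}}(p\cdot d-a^2)^2,$$
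$$H(p,a)=(1-a^2)\sum_m(p\cdot e_m+a^2)^2E_m .$$
If $E_m>0$, then $0<p\cdot d_i<1$ and $|p\cdot d-a^2|<a^2/2$ for the other directions. Thus
$$E_m>0\quad\Longrightarrow\quad p\cdot d>0\ \text{ for all }d\in\mathcal D_m. \tag{8}$$

Let $w(t)=S_t^HG$. Since $H$ vanishes at $a=\pm1$, the datum $G$ is the maximum of two stationary solutions. Hence $w\ge G\ge0$, and $w$ is nondecreasing in $t$.

The function $hG(x/h,y/h)$ is a finite min–max of rational linear forms in $(h,x,y)$. It therefore extends to a globally Lipschitz representable function. Put $X(\bar c)=(\frac12(e_{i_0}+e_{j_0}),\bar c,0)$. By Lemma 3.2 and scaling, there is a representable $W$ with
$$W(h,h\bar c)=h\,w\big(1/h,X(\bar c),0\big)\qquad(h>0). \tag{9}$$

*Step 2: proof of (a).* Call a position with counters in $\bar c+\mathbf Z^k$ *safe* if Red cannot force a win from it in the $0$-game. At a safe position, Blue can answer every choice by a legal move to a safe position. Suppose that $(j_0,\bar c)$ is safe.

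Identify a position $(j,c)$ with the point $(e_j,c,0)$. Let $K_0$ be the union of the segments representing legal moves between safe positions. Attach rays to $K_0$ as we did to $A_0$, and call the result $K$. This set is closed, and $X(\bar c)\in K\subset A$.

For every $x\in K$ and every rule $m=(i,j,T)$, some $d\in\mathcal D_m$ satisfies $x+\tau d\in K$ for small $\tau>0$:

- If $r_{m'}>0$, take $e_m$ when $m'=m$, and $-e_{m'}$ otherwise.
- If $x\in K_0$ and $s_j=0$, take $e_m$.
- If $x\in K_0$ and $0<s_j<1$, then $x$ is interior to a segment parallel to some $d_l$.
- If $x\in K_0$ and $s_j=1$, take $d_l$ for a safe reply $l\in T$.

Applying this at a nearest point of $K$, we see that every subgradient $p$ of $\operatorname{dist}_1(\cdot,K)$ satisfies $p\cdot d\le0$ for some $d\in\mathcal D_m$. By (8), all the $E_m$ are then nonpositive. So $|y|+\operatorname{dist}_1(x,K)$ is a stationary supersolution. It lies above $G$ and vanishes at $(X(\bar c),0)$. This proves (a).

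*Step 3: proof of (b).* Let $C_1\ge1$ be a sufficiently large constant that depends only on the counter game, and let $C=16C_1$. Put
$$a=h^{1/9}\le\frac1{CL},\qquad \delta=a^2\epsilon,\qquad t_1=\frac{1-2\delta}{a^8},\qquad \lambda_\rho=\frac\delta2-4C_1a\delta\rho .$$
We prove the following claim by induction on $\rho=1,\dots,L$.

*Suppose that $(i,j)$ is an edge and that Red wins the $\epsilon$-game from $(j,\hat c)$ within $\rho$ rounds. Then*
$$w\ge\lambda_\rho-a|\gamma_j-\hat c|-a^2R \tag{10}$$
*whenever $t\ge\rho t_1$, $G\le\delta$, $s_j\ge6\delta$ and $s_i\ge1/2$.*

Let $T$ be Red's first choice and $m=(i,j,T)$. Consider the closed set
$$Z=\{G\le\delta,\quad s_j\ge2\delta,\quad s_l\le6\delta\ \ (l\in T)\}.$$
For $(x,y)\in Z$, let $x'$ be a nearest point of $A$. Then $s_j(x')>0$, so $r_m(x')=0$ and $|r_m|\le\delta$. Also $R\ge-\delta$, and every $s_l\ge-\delta$. Hence the linear function
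$$\ell=ay+a^2\Big(2r_m+\sum_{l\in T}s_l-\sum_{l\notin T\cup\{i,j\}}s_l\Big)$$
satisfies $\ell\le C_1a\delta$ on $Z$.

For $0\le t\le t_1$, define
$$\pi=\min\Big\{\lambda_{\rho-1},\ \frac{a^8t-s_i-\delta}2\Big\},\qquad \psi=\pi-a|\gamma_j-\hat c|-a^2R+\ell-3C_1a\delta .$$
The function $\psi$ is concave. Each of its supergradients has the form $(\tau a^8/2,\,p,\,a)$ with $0\le\tau\le1$, where $p\cdot d_i=\tau/2$ and $p\cdot d=a^2$ for the other $d\in\mathcal D_m$. In $H$ only the term with index $m$ survives, and
$$H(p,a)=(1-a^2)\,4a^8\,\frac\tau2\Big(1-\frac\tau2\Big)\ge\frac{\tau a^8}2 .$$
Thus $\psi$ is a subsolution. On $Z$ it satisfies
$$\psi\le\pi-a|\gamma_j-\hat c|-a^2R-2C_1a\delta\le\pi-a|\gamma_j-\hat c|. \tag{11}$$

We check that $\psi(t)\le w((\rho-1)t_1+t)$ initially, and wherever a constraint defining $Z$ is active.

- If $t=0$, then $\pi\le0$, so $\psi\le0$.
- If $G=\delta$, then $\psi\le\delta/2\le G\le w$.
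- If $s_j=2\delta$, then $x'$ lies over an edge between $j$ and some $l$, and $s_l\ge1-3\delta$. Hence $l\notin T$. If $l=i$, then $\pi\le0$. Otherwise $\ell\le C_1a\delta-a^2/2$, so $\psi\le(\delta-a^2)/2\le0$.
- Suppose that $s_l=6\delta$ for some $l\in T$ and that $\psi>0$. Then $x'$ lies over the edge $(j,l)$, so $\gamma_j(x')\in\Gamma_{jl}$. By (11),
$$|\gamma_j(x')-\hat c|\le\frac{\delta}{2a}+C_1\delta\le\epsilon .$$
Thus $l$ is a legal reply. This is impossible for $\rho=1$. For $\rho>1$, Red wins from $(l,\hat c+\beta_{jl})$ within $\rho-1$ rounds. Since $s_j\ge1-7\delta\ge1/2$, the induction hypothesis applies to the edge $(j,l)$. Using $|\gamma_l-\beta_{jl}-\gamma_j|\le C_1\delta$ at $x$, we obtain
$$w\ge\lambda_{\rho-1}-a|\gamma_j-\hat c|-a^2R-C_1a\delta\ge\psi .$$

By (P4), the inequality holds throughout $[0,t_1]\times Z$.

At a point as in the claim, $x'$ lies over the edge $(i,j)$. So the point belongs to $Z$, and $|\ell|\le C_1a\delta$ and $s_i\le1-5\delta$ there. At $t=t_1$ we therefore have $\pi=\lambda_{\rho-1}$. This gives (10) at time $\rho t_1$, and monotonicity in time completes the induction.

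Apply (10) to the edge $(i_0,j_0)$ at the point $(X(\bar c),0)$. Since $Lt_1\le1/h$ and $\lambda_L\ge\delta/4$, formula (9) gives
$$W(h,h\bar c)\ge ha^2\epsilon/4\ge h^2\epsilon .\qquad ∎$$

The bound in (b) is linear in $\epsilon$, while the condition on $h$ does not involve $\epsilon$. This allows us to use $W$ as an exact penalty.

**Lemma 3.5 (Countable envelopes)** *Let $\mathcal A$ be a set of pairs $(N,\nu)$, with $N$ a positive integer and $\nu\in\{0,\dots,N\}^k$, whose membership is decidable in time $O(N)$. Let $\Phi(z,\eta,\mu)\ge0$ be representable for $z$ in a compact rational box and $(\eta,\mu)\in[0,1]^{1+k}$. Then*
$$z\mapsto\sup_{(N,\nu)\in\mathcal A}N^{-36}\,\Phi(z,1/N,\nu/N) \tag{12}$$
*is representable, where an empty supremum is zero. The exponent does not depend on $k$.*

**Proof:** For $n\in\mathbf Z_{\ge0}^{k+1}$, write the entries of $n$ in unary on parallel tracks of one tape. By the usual quadratic simulation, a one-tape machine decides whether $n\in\mathcal A$ in $O((1+|n|)^2)$ steps. Let it signal rejection by a special symbol in cell zero. We include the head and the state in the cell symbols, so each symbol is determined by three symbols at the preceding time.

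We build a counter game with $k+1$ input counters and two further counters for time and cell position, both initially zero. Tests are implemented as choices of Blue between guards $\{c_i\le0\}$ and $\{c_i\ge1\}$. Red first chooses between two challenges.

1. Red selects an input counter. Blue may enter an endless unguarded cycle under the guard $\{c_i=0\}$, or decrement the counter under the guard $\{c_i\ge1\}$ and face the same choice again.
2. Red increments the time counter as often as he wishes, and then claims that cell zero contains the rejecting symbol at that time. While the time is positive, Red names three symbols that produce the claimed one. Blue selects one of them as the new claim, and the two counters are updated. At time zero the claim is checked by comparing the cell position with zero and with the inputs. If it is true, Blue is left without a move. If it is false, or if Red has no triple to name, play enters the endless cycle.

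Subdividing edges removes loops and multiple edges. From $n\in\mathcal A$, Blue survives both challenges, in the second by keeping the claim false. From a nonnegative integer vector $n\notin\mathcal A$, Red wins in $O((1+|n|)^2)$ rounds.

Now let $c\ge0$ be real, with $\operatorname{dist}(c,\mathcal A)>\epsilon$ and $0<\epsilon\le1/4$. If some coordinate is farther than $\epsilon$ from the integers, Red wins the $\epsilon$-game by the first challenge. Otherwise $c$ is within $\epsilon$ of an integer vector $n\notin\mathcal A$. Since $2\epsilon<1$, every legal reply in the $\epsilon$-game from $c$ is also legal in the $0$-game from $n$. In both cases Red wins in $O((1+|c|)^2)$ rounds.

Take $c=(1/\eta,\mu/\eta)$ and $h=h_0\eta^{18}$, with $h_0>0$ small and rational. The function
$$\Pi(\eta,\mu)=W\big(h_0\eta^{18},(h_0\eta^{17},h_0\eta^{17}\mu,0,0)\big)$$
is representable and nonnegative. For $\eta>0$, Proposition 3.4 shows that it vanishes when $c\in\mathcal A$, and that
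$$\Pi\ge h_0^2\eta^{36}\min\{\operatorname{dist}(c,\mathcal A),1/4\}. \tag{13}$$

We claim that, for a large integer $\Lambda$, the function (12) equals
$$\max\Big\{0,\ \max_{\eta,\mu}\big[\eta^{36}\Phi(z,\eta,\mu)-\Lambda\Pi(\eta,\mu)\big]\Big\}.$$
This expression is clearly at least (12). The bracket is nonpositive if $\eta=0$ or $\operatorname{dist}(c,\mathcal A)\ge1/4$. Otherwise let $(N,\nu)$ be a nearest point of $\mathcal A$, at distance $\epsilon<1/4$. Then $|\eta-1/N|\le\eta\epsilon$ and $|\mu-\nu/N|\le2\epsilon$. Since $\Phi$ is bounded and Lipschitz,
$$\eta^{36}\Phi(z,\eta,\mu)\le N^{-36}\Phi(z,1/N,\nu/N)+O(\eta^{36}\epsilon),$$
uniformly in $z$. By (13), the penalty absorbs the error. This proves the claim, and Lemma 3.2 completes the proof. ∎

## 4 Universality of the value function

Lemma 3.5 produces only very small contributions at fine scales. We add these contributions exactly by Lemma 3.3, and we compensate for their smallness by using many parameters.

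For a word $\omega=\omega_1\cdots\omega_n$ over the alphabet $\{0,1\}^k$, with $|\omega|=n\ge1$, let $\omega^-$ be the word with the last letter removed. Put
$$\theta_\omega=4\sum_{i=1}^n8^{-i}\omega_i,\qquad \chi_\omega(\theta)=\min\big\{1,\ (2-8^n|\theta-\theta_\omega|_\infty)_+\big\}.$$
For distinct words of the same length, the sets $\{\chi_\omega>0\}$ are disjoint. If $|\omega|\ge2$, then $\chi_{\omega^-}=1$ on $\{\chi_\omega>0\}$.

**Lemma 4.1** *Let $\mathcal B$ be a set of nonempty words whose membership is decidable in time $O(8^{|\omega|})$. Then $\sum_{\omega\in\mathcal B}2^{-126|\omega|}\chi_\omega$ is representable on $[0,1]^k$.*

**Proof:** Apply Lemma 3.5 to $\mathcal A=\{(8^{|\omega|},8^{|\omega|}\theta_\omega):\omega\in\mathcal B\}$ and
$$\Phi(x,\theta,\eta,\mu)=\min\{\eta,(2\eta-|\theta-\mu|_\infty)_+\}\,\big((2x-\eta)_+(\eta-x)_+\big)^2 .$$
The function $\beta(s)=((2s-1)_+(1-s)_+)^2$ is supported in $[1/2,1]$. So at each $(x,\theta)$ at most one term in (12) is nonzero, and the supremum equals
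$$E(x,\theta)=\sum_{\omega\in\mathcal B}8^{-41|\omega|}\chi_\omega(\theta)\,\beta(8^{|\omega|}x).$$
This function satisfies the hypotheses of Lemma 3.3. Since $\int_0^1\beta=1/240$ and $8^{42}=2^{126}$, its integral is $1/240$ times the required sum. ∎

**Theorem 4.2 (Universality)** *Let $v:[0,1]^d\to\mathbf R$ be Lipschitz and computable in time $O(2^{N/50})$. Then there is a rational game, in a dimension depending on $v$, whose value satisfies*
$$V(x,0)=v(x)\quad\text{for all }x\in[0,1]^d .$$
*Conversely, every such section of the value of a rational game is Lipschitz and computable in time $2^{O(N)}$.*

**Proof:** The converse is Proposition 2.2(a). By Proposition 2.1, it remains to show that $v$ is representable.

Let the integer $\Lambda$ be a Lipschitz constant of $v$ in the maximum norm. Put $k=126d$ and $\Delta_n=2^{-126n}$. A letter in $\{0,1\}^k$ specifies 126 binary digits of each coordinate. Thus a word $\omega$ of length $n\ge0$ names a closed dyadic cube $I_\omega\subset[0,1]^d$ of side $\Delta_n$. Let $x_\omega$ be its lowest corner.

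Using the given algorithm, compute $v_\omega\in\Delta_n\mathbf Z$ with $|v_\omega-v(x_\omega)|\le\Delta_n$. This takes time $O(8^n)$, because $126/50<3$. Define
$$z_\omega=v_\omega+(1+2^{126}\Lambda)\Delta_n,\qquad P_\omega=(x_\omega,z_\omega).$$
For $n\ge1$, both $z_\omega$ and $z_{\omega^-}$ are upper bounds for $v$ on $I_{\omega^-}$. Hence the segment $[P_{\omega^-},P_\omega]$ lies in the epigraph of $v$.

The coordinates of $(P_\omega-P_{\omega^-})/\Delta_n$ are integers bounded independently of $\omega$, and they are computable in time $O(8^n)$. Group the words according to these finitely many integer vectors and apply Lemma 4.1 to each group. It follows that all coordinates of
$$P(\theta)=\big(\xi(\theta),z(\theta)\big)=P_\emptyset+\sum_{|\omega|\ge1}\chi_\omega(\theta)\,(P_\omega-P_{\omega^-})$$
are representable on $[0,1]^k$.

Fix $\theta$. The words with $\chi_\omega(\theta)>0$ form a chain of successive prefixes, and $\chi_\omega(\theta)=1$ for each of them except possibly the last. If the chain is finite, $P(\theta)$ is $P_\emptyset$ or lies on one of the segments above. If it is infinite, $P(\theta)=\lim P_\omega$ lies on the graph of $v$. Thus the range of $P$ lies in the epigraph.

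Conversely, each $x\in[0,1]^d$ lies in a nested sequence of cubes $I_\omega$. For $\theta=\lim\theta_\omega$ we have $\chi_\omega(\theta)=1$ along this sequence, so $P(\theta)=(x,v(x))$. Hence the range of $P$ contains the graph.

These two facts and the Lipschitz bound give
$$v(x)=\min_{\theta\in[0,1]^k}\big[z(\theta)+\Lambda|x-\xi(\theta)|_\infty\big].$$
By Lemma 3.2, $v$ is representable. ∎

For example, $\pi$ is the value of a rational game at the origin. By Proposition 2.2(c), it is not the payoff of any extremal from that point. Likewise, $\sum_{n\ge0}8^{-n}\operatorname{dist}(2^nx,\mathbf Z)$, which has a corner at every dyadic point, is the restriction of a value function to a segment.

**Theorem 4.3 (No rapidly convergent method)** *There is a rational game whose value $V(0)$ is not computable in time $O(2^{N/500})$. In particular, if the $i$-th term of a sequence can be computed to accuracy $2^{-i}$ in time polynomial in $i$, then the sequence cannot converge to $V(0)$ at a linear or faster rate.*

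**Proof:** Enumerate the Turing machines in a standard way, with each machine occurring infinitely often. Let $a_n=0$ if the $n$-th machine accepts $1^n$ within $2^{n/200}$ steps, and $a_n=1$ otherwise. Put $\alpha=\sum_{n\ge1}a_n4^{-n}$.

Universal simulation computes $a_n$ in time $n^{O(1)}2^{n/100}$. Hence $\alpha$ is computable in time $O(2^{N/50})$. By Theorem 4.2, $\alpha=V(0)$ for a rational game.

An approximation of $\alpha$ with error $2^{-2n-3}$ determines $a_n$. If $\alpha$ were computable in time $O(2^{N/500})$, some machine would accept exactly the inputs $1^n$ with $a_n=1$, in time $O(2^{n/250})$. At a large index of this machine, that contradicts the definition of $a_n$. A sequence as in the last assertion that converged linearly would compute $\alpha$ in polynomial time. ∎

We finally consider the initial states from which Blue can hold the value to at most zero. A set $Z\subset[0,1]^d$ is *effectively closed* if a Turing machine enumerates open rational cubes whose union meets $[0,1]^d$ exactly in the complement of $Z$.

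**Theorem 4.4 (Winning sets)** *A set $Z\subset[0,1]^d$ has the form $\{x\in[0,1]^d:V(x,0)\le0\}$ for a rational game if and only if it is effectively closed.*

**Proof:** Since $V$ is computable and Lipschitz, one can enumerate rational cubes that exhaust the set where $V(\cdot,0)>0$. This proves necessity.

Conversely, suppose that the enumeration completes, at its $n$-th computation step, the description of a cube with center $x_n$ and radius $r_n$. Put
$$v_n(x)=2^{-n}\min\{1,(r_n-|x-x_n|_\infty)_+\}.$$
Put $v_n=0$ if no description is completed at that step. Then $v=\sup_nv_n$ is nonnegative and Lipschitz, and its zero set is $Z$. Only the first $N+1$ steps matter for accuracy $2^{-N}$, so $v$ is computable in polynomial time. Apply Theorem 4.2. ∎

**Remark 4.5** Take $Z$ to be the middle-thirds Cantor set. The corresponding value function is not subanalytic, and it is not definable in any o-minimal structure [8]. So it has no finite formula built from algebraic operations, exponentials, logarithms, restricted analytic functions, and suprema or infima over finitely many real variables. Thus neither the subanalyticity theorem of [18] nor any such formula of Hopf–Lax type extends to all two-player games, even when the data are rational and Assumptions 1 and 2 of [17] hold along every extremal.
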